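# Spatial Correlated Total Variation Has an Oblique SVD but No Singular Value Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The representative coefficient correlated total variation (RCCTV) regularizer adds the nuclear norms of the horizontal and vertical differences of a matrix. It is meant to lower the rank as one nuclear norm would. We determine how far this analogy holds for $N\times N$ periodic images. (1) The regularizer has its own singular value decomposition, with endmembers that need not be orthogonal. (2) It does not threshold singular values. Over all convex $m$-Lipschitz losses and any number of bands, the largest rank of a mean-subtracted minimizer jumps from at most one to $(2+o(1))N$ at $m=2\sqrt2\sin(\pi/N)$. We find its subsequent growth up to constants, and show that the singular values of its gradient decay factorially. (3) For large images with many bands, there are rank-one data with sparse stripe errors on which no choice of weight makes the truth the only local minimizer of RCCTV-RPCA. Stacking the two differences inside one nuclear norm achieves this on the same data.

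## Introduction

Robust principal component analysis (RPCA) (Candès et al. 2011) relies on two properties of the nuclear norm. The SVD splits a matrix into rank-one pieces at no extra cost, and the proximal map deletes every piece below a threshold (Cai, Candès, and Shen 2010).

Correlated total variation (CTV) brings in local smoothness by applying the nuclear norm to difference maps (Peng et al. 2022; Wang et al. 2023). To accelerate it, Hu et al. (2026) keep the two spatial directions and write $X=UV^\top$, where $V$ has $R$ orthonormal columns. Since $\|\nabla_iU\|_*=\|\nabla_iX\|_*$, their RCCTV-RPCA model is

$$\min_{\operatorname{rank}X\le R}\ \Phi(X)+2\lambda\|Y-X\|_1,\qquad \Phi(X):=\|\nabla_1X\|_*+\|\nabla_2X\|_*. \tag{1}$$

They expect $\Phi$ to lower the rank of $U$ adaptively. They also present a one-term form, their Eq. (4), as equivalent. Read with the stacked gradient $\nabla=[\nabla_1;\nabla_2]$, that form is

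$$\Psi(X):=\|\nabla X\|_*. \tag{2}$$

However, a sum of nuclear norms need not inherit either property of a single one. We therefore ask: *does RCCTV act on rank like a nuclear norm, and how many coefficient images can its solutions use?*

The cited CTV papers treat exact recovery, where the rank of the solution is known beforehand. The closest solution-rank bound we know is for least squares with one nuclear norm under restricted isometry (McRae 2024). That paper also derives landscape guarantees from the bound, a topic continued by McRae and Zhang (2026). For unregularized $\ell_1$ factorization, Gong, Lai, and Ma (2026) describe the landscape near the truth. Drusvyatskiy, Vavasis, and Wolkowicz (2014) study the extreme points of a different sum, nuclear plus $\ell_1$. None of these results gives the atoms or the solution rank of $\Phi$.

Our contributions are the following (see Table 1).

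- **Decomposition.** The atoms of $\Phi$ have rank one. This gives a one-parameter formula for its dual norm, and it fails once the spectral difference is added.
- **Rank law.** We determine the worst-case rank of solutions. It is controlled by the discrete *wave operator*, whereas the Laplacian controls $\Psi$.
- **Landscape.** On explicit data, a suitable $\lambda$ removes all spurious local minima for $\Psi$, while no $\lambda$ makes the truth the only local minimizer for $\Phi$.

| Regularizer | Rank-one atoms | Largest rank of $\nabla X$ |
|---|---|---|
| Stacked, $\Psi$ | yes | at most $Nm$ |
| RCCTV, $\Phi$ | yes, oblique | $2N+\Theta\big((N^2m\log(eN/m))^{2/3}\big)$ |
| Three-direction CTV | not always | not studied here |

Table 1: Structure of the regularizers. Ranks are worst cases over convex $m$-Lipschitz losses, for large $N$ and $4\sin(\pi/N)\le m\le N$.

**Notations.** Let $N\ge3$, $n=N^2$ and $R\le B$. The columns of $X\in\mathbb R^{n\times B}$ are images on $\mathbb Z_N^2$, and $X$ is *centered* if they have mean zero. The rank of $\nabla X$ is that of $X$ after centering. The operators $\nabla_i$ are periodic forward differences, and $L_i=\nabla_i^\top\nabla_i$. The orthonormal basis

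$$\phi_\xi(x,y)=N^{-1}(\cos+\sin)\big(2\pi(\xi_1x+\xi_2y)/N\big),\qquad \xi\in\mathbb Z_N^2,$$

satisfies $L_i\phi_\xi=\omega_i(\xi)^2\phi_\xi$, where $\omega_i(\xi)=2|\sin(\pi\xi_i/N)|$. For $|\xi_i|\le N/2$ we have $4|\xi_i|/N\le\omega_i(\xi)\le2\pi|\xi_i|/N$. Put $\omega=2\sin(\pi/N)$. Unmarked norms are Euclidean or spectral, while $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the product $\circ$ are entrywise. Constants in $\Theta$ and $\asymp$, and those written $c,C$, are absolute.

## Rank Structure of the RCCTV Regularizer

### Rank-One Form of the Model

Orthogonality of $V$ does not identify the factors, because $U$ and $V$ can be rotated together. The regularizer nevertheless selects endmembers of its own.

**Theorem 1 (Oblique SVD).** *If $X$ is centered and has rank $k$, then*

$$\Phi(X)=\min\Big\{\sum_j\big(\|\nabla_1u_j\|+\|\nabla_2u_j\|\big):\ X=\sum_ju_jv_j^\top,\ \|v_j\|=1\Big\}, \tag{3}$$

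*and $k$ terms attain the minimum. If their ratios $\|\nabla_1u_j\|/\|\nabla_2u_j\|\in[0,\infty]$ are distinct, the optimal $k$-term decomposition is unique up to order and signs.*

Thus $\Phi$ is a decomposition norm in the sense of Bach, Mairal, and Ponce (2008). The proof diagonalizes two quadratic forms simultaneously. As with the S-lemma (Pólik and Terlaky 2007), a third form is too many, so it matters that RCCTV omits the spectral direction.

**Proposition 1.** *Let $B\ge3$, and let $\nabla_3$ be the periodic difference across bands. For the cost $\Phi(X)+\|X\nabla_3^\top\|_*$, some centered rank-two matrix is strictly cheaper than each of its finite decompositions into rank-one matrices.*

### Theoretical Guarantees

Call $X$ *$m$-critical* if some $\Gamma\in\partial\Phi(X)$ has $\|\Gamma\|_F\le m$. These are exactly the minimizers of $\Phi$ plus a convex loss that is $m$-Lipschitz in the Frobenius norm: an $m$-critical $X$ minimizes $\Phi+m\|\cdot-X\|_F$. In model (1), $UV^\top$ is $m$-critical with

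$$m=2\lambda\sqrt{nB} \tag{4}$$

whenever $U$ is optimal for the given $V$. This covers all local minimizers, for every $Y$ and $R$.

Let $K(m)$ be the largest rank of $\nabla X$ over $m$-critical matrices with any number of columns. Define $K_\Psi(m)$ in the same way from $\Psi$.

**Theorem 2 (Rank law).**

*(a) $K(m)\le1$ for $m<\sqrt2\,\omega$, and $K(m)\ge2N-2$ for $m>\sqrt2\,\omega$.*

*(b) If $N$ exceeds an absolute constant and $2\omega\le m\le N$, then*

$$K(m)-2N\asymp\big(nm\log(eN/m)\big)^{2/3}. \tag{5}$$

*(c) $K_\Psi(m)\le Nm$ for all $m$.*

Just above the jump, $\Phi$ therefore allows rank $(2+o(1))N$, while $\Psi$ allows bounded rank. The cause is that the horizontal and vertical subgradients can cancel on solutions of the wave equation $L_1u=L_2u$. The jump also occurs for standard losses.

**Corollary 1.** *Let $2\le k\le\min(B,2N-2)$.*

*(a) If $R\ge k$ and $m>2\sqrt2\,\omega$ in (4), then for some $Y$ the unique solution of (1) has rank $k$.*

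*(b) Some rank-one matrix has, in each of its neighborhoods, a nonempty open set of data $Y$ for which the minimizer of $\Phi(X)+\frac12\|Y-X\|_F^2$ has rank at least $k$.*

Part (b) is the sense in which $\Phi$ has no threshold. What replaces the threshold is rapid decay.

**Theorem 3 (Factorial decay).** *Let $X$ be $m$-critical with $m>0$. Put $q=\lceil3Nm\rceil$ and $s_j=\sigma_j(\nabla X)$. Then*

$$s_{k+q}\le s_1\,(6q/k)^{k/q}\qquad(k\ge1). \tag{6}$$

*Conversely, for each $2\le k\le N$, some $2\omega$-critical matrix has $s_k\ge k^{-Ck}s_1>0$.*

At $m=2\omega$, the worst case of $s_k/s_1$ is thus $k^{-\Theta(k)}$ for large $k\le N$.

### Consequences for Optimization

Greedy rank-one methods and optimality tests need the dual norm $\Phi^\circ(\Gamma)=\sup\{\langle\Gamma,X\rangle:\Phi(X)\le1\}$. Theorem 1 reduces it to a search over one scalar.

**Corollary 2.** *For centered $\Gamma$, with $\gamma_\xi=\Gamma^\top\phi_\xi$,*

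$$\Phi^\circ(\Gamma)^2=\sup_{0<\theta<1}\Big\|\sum_{\xi\ne0}\frac{\gamma_\xi\gamma_\xi^\top}{\omega_1(\xi)^2/\theta+\omega_2(\xi)^2/(1-\theta)}\Big\|. \tag{7}$$

*For an integer $J\ge3$, the multiples of $1/J$ attain at least $1-2/J$ times the supremum. Moreover, for a convex differentiable loss $\ell$, any local minimizer of $\Phi+\ell$ on $\{\operatorname{rank}X\le R\}$ that has rank below $R$ minimizes $\Phi+\ell$ over all matrices.*

The last statement follows the argument of Haeffele and Vidal (2017). It needs an unused column, and the faint components of Theorem 2 can occupy every column. Our last result turns this into a trap. Local minimality below refers to the set $\{\operatorname{rank}X\le R\}$.

**Theorem 4 (No safe weight).** *Let $p\ge9$ be odd and divide $N$ and $B$, and let $101p\le R<\min(N,B)/(2p)$. There is $Y=X_0+S_0$, with $X_0$ of rank one and $S_0$ supported on a fraction $2/p$ of every row and column, for which the following hold, with $m$ as in (4).*

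*(a) For every $\lambda>0$, model (1) has a local minimizer other than $X_0$.*

*(b) If $16p\omega\le m\le1/p$, then $X_0$ is the unique global minimizer of (1), and also of (1) with $\Psi$ in place of $\Phi$.*

*(c) If $m=16p\omega$, then $X_0$ is the only local minimizer of the model with $\Psi$.*

This does not conflict with the theorem of Hu et al. (2026), which concerns global minimizers under random error supports.

## Conclusion

On square periodic grids, RCCTV shares the rank-one decomposition of the nuclear norm but replaces its threshold by factorial decay. The stacked form has much smaller worst-case rank under strong regularization, and can have a better landscape. Our lower bounds are worst-case constructions, and we do not claim that they describe typical images. For model (1), the upper bounds in Theorems 2 and 3 are informative only when $\lambda$ is well below the default $1/N$. Theorem 1, Corollary 2 and Theorem 4(a) place no restriction on the weight.

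## Supplementary Material

### Preliminaries

Put $P_i=(X^\top L_iX)^{1/2}$. By the subdifferential formula for the nuclear norm (Watson 1992), $\Gamma\in\partial\Phi(X)$ if and only if

$$\Gamma=\nabla_1^\top G_1+\nabla_2^\top G_2,\qquad \|G_i\|\le1,\quad \nabla_iX=G_iP_i,\quad G_i^\top\nabla_iX=P_i. \tag{8}$$

In particular, $G_i$ is isometric on the range of $P_i$. With $F_i=\nabla_i^\top G_i$, we obtain

$$\|F_i\|\le2,\qquad F_iF_i^\top w=L_iw\quad\text{for all }w\in\operatorname{col}X. \tag{9}$$

Let $\mu_1\le\mu_2\le\cdots$ be the positive eigenvalues of $L_1+L_2$, and put $t=n\mu_j/16\ge1$. The first $j$ nonzero frequencies satisfy $|\xi|^2\le t$, so $j\le(2\sqrt t+1)^2-1\le8t$. Hence

$$\mu_j\ge2j/n. \tag{10}$$

We use three standard inequalities (Horn and Johnson 1991).

- Ky Fan: for $A\succeq0$, the trace of its compression to a $k$-dimensional subspace is at least the sum of its $k$ smallest eigenvalues.
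- Weyl: $\sigma_{i+j-1}(AA')\le\sigma_i(A)\sigma_j(A')$.
- Horn: $\prod_{j\le k}\sigma_j(AA')\le\prod_{j\le k}\sigma_j(A)\sigma_j(A')$.

### Proof of Theorem 1

By the triangle inequality, every decomposition costs at least $\Phi(X)$.

Since $X$ is centered, $P=P_1+P_2$ is positive definite on the row space of $X$. On that space, take an orthonormal eigenbasis $z_1,\dots,z_k$ of $P^{-1/2}P_1P^{-1/2}$, and let $v_j$ be $P^{1/2}z_j$ normalized. Then $P_i=\sum_j\alpha_{ij}v_jv_j^\top$ for $i=1,2$, with $\alpha_{ij}\ge0$.

Expand $X=\sum_ju_jv_j^\top$. For any $G_i$ as in (8), independence of the $v_j$ gives

$$\nabla_iu_j=\alpha_{ij}G_iv_j. \tag{11}$$

If $\alpha_{ij}>0$, then $v_j$ lies in the range of $P_i$. Thus $\|\nabla_iu_j\|=\alpha_{ij}$ in all cases, and the cost is $\operatorname{tr}P=\Phi(X)$.

Conversely, an optimal decomposition has equality in

$$\|\nabla_iX\|_*=\sum_j\langle G_iv_j,\nabla_iu_j\rangle\le\sum_j\|\nabla_iu_j\|.$$

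This forces

$$\nabla_iu_j=\|\nabla_iu_j\|G_iv_j,\qquad G_i^\top\nabla_iu_j=\|\nabla_iu_j\|v_j. \tag{12}$$

Hence $P_i=\sum_j\|\nabla_iu_j\|v_jv_j^\top$. Put $c_j=\|\nabla_1u_j\|+\|\nabla_2u_j\|$. If there are $k$ terms, the vectors $\sqrt{c_j}P^{-1/2}v_j$ form an orthonormal eigenbasis of $P^{-1/2}P_1P^{-1/2}$, with eigenvalues $\|\nabla_1u_j\|/c_j$. Distinct eigenvalues determine this basis up to order and signs. ∎

### Proof of Proposition 1

Let $V\in\mathbb R^{B\times2}$ be an orthonormal basis of the first nonconstant eigenspace of $\nabla_3^\top\nabla_3$. Take unit vectors $x_1,x_2,x_3\in\mathbb R^2$ at mutual angles of $120^\circ$, and put

$$U=\phi_{(1,0)}x_1^\top+\phi_{(0,1)}x_2^\top+\phi_{(1,1)}x_3^\top.$$

Then

$$U^\top U=\tfrac32I,\qquad U^\top L_1U=\omega^2(\tfrac32I-x_2x_2^\top),\qquad U^\top L_2U=\omega^2(\tfrac32I-x_1x_1^\top).$$

Suppose that $UV^\top$ has a rank-one decomposition of equal cost. Centering its left factors and projecting its right factors onto $\operatorname{col}V$ increases none of the three costs. We obtain a decomposition $U=\sum_j u_jv_j^\top$, with nonzero terms, that is optimal for each of $\|U\|_*$, $\|\nabla_1U\|_*$ and $\|\nabla_2U\|_*$.

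By the argument for (12), the first condition makes $u_j$ parallel to $Uv_j$. The other two make $\nabla_iu_j$ parallel to $\nabla_iU(U^\top L_iU)^{-1/2}v_j$. Since $\nabla_iU$ is injective, $v_j$ is an eigenvector of both $x_1x_1^\top$ and $x_2x_2^\top$. This is impossible. ∎

### A Cancellation Lemma

The construction uses a rational Krylov basis (Ruhe 1984). It was suggested by Sylvester equations with low-rank right sides, whose solutions can have high rank and rapidly decaying singular values (Beckermann and Townsend 2017).

**Lemma 1.** *Let $\xi^2,\dots,\xi^k$ be distinct frequencies with both coordinates nonzero. For $0<\epsilon<1$ there are a centered $U_\epsilon\in\mathbb R^{n\times k}$ of rank $k$ and $\Gamma_\epsilon\in\partial\Phi(U_\epsilon)$ such that, as $\epsilon\to0$,*

$$\Gamma_\epsilon\to\omega(\phi_{(1,0)}-\phi_{(0,1)})e_1^\top+\sum_{j=2}^k\big(\omega_1(\xi^j)-\omega_2(\xi^j)\big)\phi_{\xi^j}e_j^\top. \tag{13}$$

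*Proof.* Define

$$A_1=[\phi_{(1,0)},\phi_{\xi^2},\dots,\phi_{\xi^k}],\qquad A_2=[\phi_{(0,1)},\phi_{\xi^2},\dots,\phi_{\xi^k}],$$

and $D_i=\operatorname{diag}(\omega,\omega_i(\xi^2),\dots,\omega_i(\xi^k))$. Let $O=O_1\cdots O_{k-1}$, where $O_j$ rotates the plane $(e_j,e_{j+1})$ by $\epsilon$. Then $O$ is upper Hessenberg, with subdiagonal entries $\sin\epsilon$. Both

$$G_1=\nabla_1A_1D_1^{-1},\qquad G_2=-\nabla_2A_2D_2^{-1}O$$

have orthonormal columns.

Put $Q=D_1D_2^{-1}O$. Choose distinct $t_1,\dots,t_k>0$ for which $t_lI+Q$ is invertible, and set

$$v_l=(t_lI+Q)^{-1}e_1,\qquad \chi(x)=\prod_l(x+t_l).$$

Since $Q$ is Hessenberg with nonzero subdiagonal, $e_1,Qe_1,\dots,Q^{k-1}e_1$ is a basis. The polynomials $\chi(x)/(x+t_l)$ form a basis of those of degree below $k$. Hence the vectors $\chi(Q)v_l$ are independent, and so are the $v_l$.

The vectors $t_lD_1^{-1}v_l$ and $-D_2^{-1}Ov_l$ differ by $D_1^{-1}(t_lI+Q)v_l=e_1/\omega$. They therefore agree in coordinates $2,\dots,k$, and there is an image $u_l$ with

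$$u_l-t_lA_1D_1^{-1}v_l\in\mathbb R\phi_{(0,1)},\qquad u_l+A_2D_2^{-1}Ov_l\in\mathbb R\phi_{(1,0)}.$$

Because $\nabla_1\phi_{(0,1)}=\nabla_2\phi_{(1,0)}=0$, the matrix $U_\epsilon=\sum_lu_lv_l^\top$ satisfies

$$\nabla_1U_\epsilon=G_1\sum_lt_lv_lv_l^\top,\qquad \nabla_2U_\epsilon=G_2\sum_lv_lv_l^\top. \tag{14}$$

Both sums are positive definite, so these are polar decompositions of rank $k$. By (8), $\Gamma_\epsilon=A_1D_1-A_2D_2O$ is a subgradient. Letting $O\to I$ gives (13). ∎

### Proof of Theorem 2

**Part (a).** At least $2N-3$ nonzero frequencies satisfy $\xi_1=\pm\xi_2$. Call them *resonant*. For these frequencies the sum in (13) vanishes, so $\|\Gamma_\epsilon\|_F\to\sqrt2\,\omega$. This proves the lower bound.

Now let $\Gamma\in\partial\Phi(X)$ have $\|\Gamma\|_F^2<2\omega^2$. We may center $X$ and use (11). If $\alpha_{1j},\alpha_{2j}>0$ for some $j$, then

$$\Gamma v_j=\frac{L_1u_j}{\|\nabla_1u_j\|}+\frac{L_2u_j}{\|\nabla_2u_j\|}.$$

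Since $L_1L_2\succeq0$ and $L_i^2\succeq\omega^2L_i$, this vector has squared norm at least $2\omega^2$, a contradiction. So each $u_j$ depends on only one coordinate. Let $k_i$ of them depend on coordinate $i$.

Let $\Pi_i$ project onto the mean-zero images that depend only on coordinate $i$. For $v$ in the $k_1$-dimensional range of $P_1$, (11) puts $G_1v$ in the range of $\Pi_1$. As $\Pi_1\nabla_2^\top=0$,

$$\|\Pi_1\Gamma v\|=\|\nabla_1^\top G_1v\|\ge\omega\|v\|.$$

The same holds for $i=2$, and $\Pi_1\Pi_2=0$. Thus $(k_1+k_2)\omega^2\le\|\Gamma\|_F^2<2\omega^2$, and the rank is at most one.

**Part (b).** Let $X$ be $m$-critical, with subgradient $\Gamma=F_1+F_2$. By (9), every $w\in\operatorname{col}X$ satisfies the forced wave equation

$$(L_1-L_2)w=(F_1F_1^\top-F_2F_2^\top)w=(\Gamma F_1^\top-F_2\Gamma^\top)w. \tag{15}$$

The last matrix has Frobenius norm at most $4m$. Let $k=\operatorname{rank}X$. By Ky Fan's inequality,

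$$\text{the $k$ smallest values of }\big(\omega_1(\xi)^2-\omega_2(\xi)^2\big)^2\text{ sum to at most }16m^2. \tag{16}$$

It remains to count frequencies. Let $\nu(h)$ be the number of integer pairs $1\le s,d\le N/2$ with $sd\le h$. Summing the harmonic series gives

$$\nu(h)=\sum_{d\le N/2}\min\big(\lfloor N/2\rfloor,\lfloor h/d\rfloor\big)\asymp h\log(en/h)\qquad(\sqrt N\le h\le n).$$

The same estimate holds for pairs with $s+d\equiv N\pmod2$. Indeed, for each $d\le h/2$, at least a third of the admissible $s$ have the required parity.

Set

$$\beta=\log(eN/m),\qquad h=(nm)^{2/3}\beta^{-1/3},\qquad \kappa=h\beta=(nm\beta)^{2/3}.$$

For large $N$ we have $\sqrt N\le h\le n$ and $\log(en/h)\asymp\beta$. Therefore $\nu(h)\asymp\kappa$. Also $\kappa h^2/n^2=m^2$.

For the upper bound, represent $\xi_1+\xi_2$ and $\xi_1-\xi_2$ by $s,d\in(-N/2,N/2]$. Each pair comes from at most two frequencies, and

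$$|\omega_1^2-\omega_2^2|=4|\sin(\pi s/N)\sin(\pi d/N)|\ge16|sd|/n.$$

Thus all but $2N+8\nu(h)$ frequencies have $|\omega_1^2-\omega_2^2|\ge16h/n$. By (16),

$$k\le2N+8\nu(h)+\kappa/16.$$

For the lower bound, take the pairs counted by $\nu(h)$ that have the stated parity, excluding $s=d=N/2$. Assign to each the frequency $\xi=\frac12(N-s+d,\ N-s-d)$. These frequencies are distinct and nonresonant, and both of their coordinates are nonzero. They satisfy

$$|\omega_1-\omega_2|=4\sin\frac{\pi s}{2N}\sin\frac{\pi d}{2N}\le\frac{\pi^2h}{n}.$$

Apply Lemma 1 to all resonant frequencies and $\lfloor c\kappa\rfloor$ of these. For small $c$, the limit (13) has squared norm at most $2\omega^2+c\pi^4m^2<m^2$. Hence $K(m)\ge2N-2+\lfloor c\kappa\rfloor$. Since $\kappa\ge N^{2/3}$, this proves (5).

**Part (c).** Let $\nabla X=A\Sigma Z^\top$ be a compact SVD of rank $k$. Every $\Gamma\in\partial\Psi(X)$ satisfies $\Gamma Z=\nabla^\top A$. The columns of $A$ are orthonormal and lie in the range of $\nabla$. Ky Fan's inequality and (10) give

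$$\|\Gamma\|_F^2\ge\mu_1+\dots+\mu_k\ge k^2/n.\qquad∎$$

### Proof of Corollary 1

Use Lemma 1 with resonant frequencies and $t_l=l+1$. This choice is allowed because $Q=O$ is orthogonal. Let $V\in\mathbb R^{B\times k}$ have orthonormal columns, the first being constant. Put $X=U_\epsilon V^\top$ and $\Gamma=\Gamma_\epsilon V^\top\in\partial\Phi(X)$.

For (a), (13) gives $\|\Gamma\|_\infty\le2\sqrt2\,\omega/\sqrt{nB}+o(1)<2\lambda$ for small $\epsilon$. Take $Y=X$. A perturbation $H$ then raises the objective by at least $(2\lambda-\|\Gamma\|_\infty)\|H\|_1$.

For (b), the data $Y=X+\Gamma$ have minimizer $X$. As $\epsilon\to0$, we have $v_l\to e_1/(1+t_l)$, so $Y$ tends to a rank-one matrix. The proximal map is continuous, and having rank at least $k$ is an open condition. ∎

### Proof of Theorem 3

**Upper bound.** Write $\Gamma=\nabla^\top E$, where $E=(\nabla^\top)^+\Gamma$. By (10) and Weyl's inequality,

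$$\sigma_{2i-1}(E)\le\frac N{\sqrt{2i}}\cdot\frac m{\sqrt i},\qquad\text{so}\qquad \sigma_j(E)\le\frac{\sqrt2Nm}{j}\le\frac q{2j}.$$

For $w=Xz$, (9) gives $\|F_i^\top w\|=\|\nabla_iw\|$. Since $F_2=\Gamma-F_1$, it follows that

$$\|\nabla w\|\le\|\nabla_1w\|+\|\nabla_2w\|\le2\|\nabla_1w\|+\|E^\top\nabla w\|.$$

Restrict $z$ so that $\nabla w$ is orthogonal to the top $q$ left singular vectors of $E$. On this subspace, of codimension at most $q$, we get $\|\nabla Xz\|\le4\|\nabla_1Xz\|$. By the min-max principle and (8),

$$s_{j+q}\le4\sigma_j(P_1)\le4\sigma_j(P_1+P_2)=4\sigma_j(E^\top\nabla X).$$

Horn's inequality now gives

$$\prod_{j\le k}s_{j+q}\le\frac{(2q)^k}{k!}\prod_{j\le k}s_j.$$

We may assume $s_{k+q}>0$. Multiply by $s_1\cdots s_q$ and cancel $s_1\cdots s_k$. This yields

$$s_{k+q}^q\le s_{k+1}\cdots s_{k+q}\le s_1^q\,(2q)^k/k!\le s_1^q\,(6q/k)^k.$$

**Lower bound.** In Lemma 1, take $\xi^j=(j-1,j-1)$, $\epsilon=1/(3k^2)$ and $t_l=l+1$. Then $Q=O$, $\|D_2\|\le k\omega$ and $\|I-O\|_F\le\sqrt2k\epsilon$. Hence

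$$\|\Gamma_\epsilon\|_F\le\sqrt2\,\omega+\sqrt2k^2\epsilon\,\omega<2\omega.$$

Since $\|v_l\|\le1$, (14) gives $s_1\le k(k+2)$ and $s_k\ge\sigma_{\min}([v_1,\dots,v_k])^2$.

We have $e_j=g_j(O)e_1$ for the polynomials defined by $g_1=1$ and

$$(\sin\epsilon)\,g_{j+1}(x)=xg_j(x)-\sum_{i\le j}O_{ij}g_i(x).$$

Induction gives $|g_j|\le(3k/\sin\epsilon)^{j-1}$ on $[-2k,2k]$. For a unit vector $z$, we have $\|\chi(O)z\|\le(k+2)^k$. So $\chi(O)z=g(O)e_1$ for a polynomial $g$ of degree below $k$ with $|g|\le k^{Ck}$ on that interval. Partial fractions give

$$z=\sum_l\frac{g(-t_l)}{\chi'(-t_l)}\,v_l,\qquad |\chi'(-t_l)|\ge1.$$

Thus $\sigma_{\min}([v_1,\dots,v_k])\ge k^{-Ck-1}$, which proves the claim after enlarging $C$. ∎

### Proof of Corollary 2

By Theorem 1, $\Phi^\circ(\Gamma)$ is the supremum of $\|\Gamma^\top u\|/(\|\nabla_1u\|+\|\nabla_2u\|)$ over nonzero mean-zero $u$. Insert

$$(a+b)^2=\inf_{0<\theta<1}\Big(\frac{a^2}\theta+\frac{b^2}{1-\theta}\Big)\qquad(a,b\ge0)$$

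and exchange the two suprema. This gives (7).

Round $\theta$ up to a multiple of $1/J$ if $\theta\le1/2$, and down otherwise. Each denominator in (7) grows by a factor of at most $(1-2/J)^{-1}$.

For the last claim, let $\Gamma$ be the negative gradient of $\ell$ at the local minimizer $X$. Every $X+tuv^\top$ is feasible, so $u^\top\Gamma v\le\Phi(uv^\top)$. Hence $\Gamma$ is centered, and $\Phi^\circ(\Gamma)\le1$ by Theorem 1. Scaling $X$ gives $\langle\Gamma,X\rangle=\Phi(X)$. Therefore $\Gamma\in\partial\Phi(X)$. ∎

### Proof of Theorem 4

Write $\tau=2\lambda$ and $\rho=2/p$, and let $f$ be the objective. Note that $N>202p^2$.

**The data.** Index entries by $(x,y,b)\in\mathbb Z_N^2\times\mathbb Z_B$, and set

$$\Omega=\{x+b\equiv0\text{ or }1\bmod p\},\qquad X_0=\cos\big(4\pi p(x+2y)/N+\varphi\big).$$

Choose $\varphi$ so that no entry of $X_0$ vanishes, and put $\Sigma=\operatorname{sgn}X_0$.

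Apply Lemma 1 with $k=R$ and $\xi^j=(j-1,j-1)$. Let $V$ have columns $\sqrt{2/B}\cos(2\pi jb/B)$ for $1\le j\le R$. Put $X_1=\eta U_\epsilon V^\top$ and $\Gamma_1=\Gamma_\epsilon V^\top\in\partial\Phi(X_1)$. Choose $\epsilon>0$ and then $\eta>0$ so small that

$$\|\Gamma_1\|_\infty<5\omega/\sqrt{nB},\qquad \|X_1\|_\infty<\min|X_0|.$$

Let $Y=X_1$ on $\Omega$ and $Y=X_0$ elsewhere.

**Three Fourier facts.** Let

$$\mathcal A=\{\pm(1,0),\pm(0,1)\}\cup\{\pm(j,j):1\le j<R\},\qquad \mathcal B=\{\pm1,\dots,\pm R\}.$$

Let $T$ be the space of matrices whose three-dimensional frequencies $(\xi,\zeta)$ all have $\xi\in\mathcal A$ or $\zeta\in\mathcal B$. It contains the tangent space at $X_1$ to the manifold of rank-$R$ matrices. The indicator $1_\Omega$ has mean $\rho$, and its frequencies lie in the group $\mathcal G$ generated by $(N/p,0,B/p)$.

1. *$1_{\Omega^c}\circ\Sigma\perp T$.* The frequencies of this matrix have the form $(j+lN/p,\,2j,\,lB/p)$. So $2\xi_1-\xi_2$ is a multiple of $N/p$, and $\zeta$ is a multiple of $B/p$. This excludes both $\mathcal A$ and $\mathcal B$.

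2. *$(1_\Omega-\rho)\circ\Gamma_1\perp T$.* The frequencies of $\Gamma_1$ lie in $\mathcal A\times\mathcal B$. Since $2R<\min(N,B)/p$, a nonzero shift from $\mathcal G$ moves $\xi$ out of $\mathcal A$ and $\zeta$ out of $\mathcal B$.

3. *If $H\in T$ vanishes on $\Omega$, then $H=0$.* Multiplication by $1_\Omega$ preserves the cosets of $\mathcal G$, so the component of $H$ in each coset vanishes on $\Omega$. A coset contains at most two frequencies of $T$. The component is therefore a character times $a+a'e^{2\pi il(x+b)/p}$, with $l\not\equiv0\bmod p$. Vanishing at $x+b\equiv0$ and $1$ forces $a=a'=0$.

**Part (a).** A feasible $X$ near $X_1$ has $X-X_1=H+O(\|X-X_1\|_F^2)$ with $H\in T$. Convexity and Facts 1 and 2 give

$$\begin{aligned}f(X)-f(X_1)&\ge\langle\Gamma_1-\tau1_{\Omega^c}\circ\Sigma,\,X-X_1\rangle+\tau\|1_\Omega\circ(X-X_1)\|_1\\&\ge\big(\tau-\|\Gamma_1\|_\infty/\rho\big)\|1_\Omega\circ H\|_1-O(\|X-X_1\|_F^2).\end{aligned}$$

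By Fact 3, $\|1_\Omega\circ H\|_1$ is a norm on $T$. So $X_1$ is a strict local minimizer whenever $m\ge5p\omega/2$.

Suppose instead that $m<5p\omega/2$. The spatial frequencies of $X_0$ are $\pm(2p,4p)$, so

$$\Phi(X_0)/\|X_0\|_F\ge24p/N\ge12p\omega/\pi>m.$$

Then $f(0)\le\tau\|Y-X_0\|_1+m\|X_0\|_F<f(X_0)$. A global minimizer exists by coercivity, and it differs from $X_0$.

**Part (b).** We treat both regularizers together, without the rank constraint. The polar factors at $X_0$ give the subgradient $\Gamma_0=c_0X_0/\|X_0\|_F$. Here $c_0=\omega_1+\omega_2$ for $\Phi$ and $c_0=(\omega_1^2+\omega_2^2)^{1/2}$ for $\Psi$, evaluated at $(2p,4p)$. In both cases $c_0\le6p\omega\le3m/8$. Hence $\|\Gamma_0\|_\infty\le3\sqrt2\,\tau/8<(1-2\rho)\tau$. Put

$$\Delta=\frac{\rho-1_\Omega}{1-\rho}\circ(\tau\Sigma+\Gamma_0),\qquad W=[W_1;W_2]=\nabla(L_1+L_2)^+\Delta.$$

Since $\tau\Sigma+\Gamma_0$ does not depend on $b$, the rows of $\Delta$ sum to zero, and

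$$\|\Delta\|_F\le\sqrt{\rho/(1-\rho)}\,(m+c_0)<m.$$

As $p$ is odd, every spatial frequency of $\Delta$ has $2\xi_1-\xi_2$ equal to a nonzero multiple of $N/p$ modulo $N$. Such a frequency differs from those of $X_0$. It also has $\max_i|\xi_i|\ge N/(3p)$, so $\max_i\omega_i(\xi)\ge1/p$. Consequently,

$$\nabla^\top W=\Delta,\qquad \|W\|<pm\le1,\qquad W_i^\top\nabla_iX_0=0,\qquad W\mathbf 1=0.$$

Thus $\Gamma_0+\Delta$ is a subgradient of the regularizer at $X_0$. On $\Omega$ it equals $-\tau\Sigma=\tau\operatorname{sgn}S_0$. Off $\Omega$ it equals $(\Gamma_0+\rho\tau\Sigma)/(1-\rho)$, whose entries have modulus below $\tau$. So $X_0$ is a minimizer.

Let $X_0+H$ be another minimizer. The strict entrywise bound forces $H=0$ off $\Omega$. The bound $\|W\|<1$ forces the rows of $\nabla H$ to be constant in $b$. Any two adjacent pixels are both outside $\Omega$ in some band, so $\nabla H=0$. Each band of $H$ is then constant and vanishes somewhere, so $H=0$.

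**Part (c).** We have $16p\omega\le32\pi p/N<1/p$, so (b) applies. By Theorem 2(c), a local minimizer $X$ of the model with $\Psi$ has rank at most $Nm+1\le32\pi p+1\le R-1$. The segment from $X$ to $X_0$ is therefore feasible. Convexity and (b) force $X=X_0$. ∎
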